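# A Reweighting Proof of Certified Robustness for Random Selection Against Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A few poisoned training samples can change what a classifier predicts. Voting over randomly selected sub-datasets limits this effect, and Chen et al. (2020) gave a general condition under which the winner of the vote survives insertions, deletions and modifications. This paper gives a simpler proof of their theorem in its full generality. We reweight the sub-datasets so that the assumed probability ratio bounds hold everywhere, and we pay for the reweighting with one triangle inequality. No class probability has to be split into clean and poisoned parts. We also obtain the certificates of their 3 selection schemes from a single calculation, which removes the maximization over the size of the poisoned dataset.

## Introduction

A classifier trained on untrusted data can be steered by whoever supplies part of that data. Certified defenses respond by proving that a given prediction withstands every attack within a budget. Random selection is a convenient defense of this kind because it works with any learning algorithm: base classifiers are trained on random sub-datasets and then vote. The main theorem of Chen et al. (2020) certifies any selection scheme for which the attack changes the probabilities of unpoisoned sub-datasets by bounded factors.

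The obstacle in the proof is that these bounds cover only some sub-datasets. The original argument, which is elementary, works around this inside each class probability. It cuts off the uncovered terms, applies a ratio bound, restores the missing terms and estimates them. We remove the obstacle once, before the classifier enters. This paper makes two contributions:

- We prove the theorem with one reweighting and one chain of inequalities, using no external result. The two penalty terms in the theorem turn out to be a single $\ell_1$ distance.
- We treat bagging without replacement, bagging with replacement and binomial selection together. For all 3 schemes we obtain one closed-form threshold and prove that it is tight.

## Related Works

Certificates for random selection have been proved in three main ways. The first uses the Neyman–Pearson lemma, as Jia et al. (2021) did for bagging. The second decomposes each class probability according to whether the selection touches the perturbation. Levine and Feizi (2020) used it for inputs of equal size, Chen et al. (2020) for general selection schemes, and Huang et al. (2023) for random deletion in sequences. These are the simplest earlier proofs we know and the closest to ours. The third goes through differential privacy or divergence constraints (Lecuyer et al. 2019; Dvijotham et al. 2020). Saxena et al. (2026) and Rose and Oprea (2026) recently developed it for poisoning. Their frameworks also handle added noise, and they rely on convex duality.

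Our ingredients have precedents. Inserting an intermediate distribution, with a bounded ratio to one distribution and a small distance to another, is a standard device in differential privacy (Dwork et al. 2010; Dwork and Roth 2014, Lemma 3.17). We use a version that needs no normalization. Comparing the winner's lead with the number of affected votes is the principle behind partition aggregation (Levine and Feizi 2021). That modification is the worst attack was observed experimentally for bagging by Jia et al. (2021) and proved for the random deletion certificate by Huang et al. (2023).

## Preliminaries

### Classifier

A dataset is a finite set of labeled samples, and the set of classes is finite. Fix a test input $x$. Training on a sub-dataset $S$ produces a label $f_x(S)$, which may be deterministic or random. We write
$$f^c(S)=\Pr(f_x(S)=c)\in[0,1].$$

### Poisoning model

Let $D_n$ be the training set, of size $n$. A poisoning model specifies a family $\mathcal P_\rho(D_n)$ of poisoned datasets $D'_m$, whose size $m$ may vary. Theorem 1 allows any such family. The main example, $\mathcal P^6_\rho$ in the numbering of Chen et al., permits at most $\rho$ insertions, deletions and modifications in total. For a given $D'_m$, put $\Omega=D_n\cap D'_m$.

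### Random selection scheme

A scheme $\mu$ draws a random sub-dataset $S\subset D$ from a dataset $D$. For sampling with replacement, $S$ is a finite list, and $S\subset D$ means that all its entries belong to $D$. Define
$$P(S)=\Pr(\mu(D_n)=S),\qquad Q(S)=\Pr(\mu(D'_m)=S),$$
$$a=\sum_{S\not\subset\Omega}P(S),\qquad b=\sum_{S\not\subset\Omega}Q(S).$$
The confidences of class $c$ before and after the attack are
$$p(c)=\sum_S P(S)f^c(S),\qquad q(c)=\sum_S Q(S)f^c(S).$$
The smooth classifier $g_x$ returns a class of highest confidence.

### Certified radius

Let $c_1=g_x(D_n)$. As in the appendix of Chen et al., the conclusion $g_x(D'_m)=c_1$ means that no class has higher confidence than $c_1$ after the attack. We also state when ties are excluded. The certified radius is the largest $\rho$ for which this conclusion holds throughout $\mathcal P_\rho(D_n)$.

## Proposed Approach

We address 2 questions:

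1. Why do ratio bounds on the unpoisoned sub-datasets protect the whole vote?
2. What threshold do they give for the standard schemes?

Regard each sub-dataset as a voter whose weight the attack changes from $P(S)$ to $Q(S)$. Under any weights that lie between $\pi_1P$ and $\pi_2P$ everywhere, class $c_1$ leads class $c$ by at least $\pi_1p(c_1)-\pi_2p(c)$. These weights need not sum to one. So we are free to reset the weight of every voter not covered by the ratio bounds to $\pi_1P(S)$. This moves the lead by at most the total change in weight, which is $\pi_1a+b$. The appendix writes out this argument, which proves the following theorem.

**Theorem 1** (Chen et al. 2020, Theorem 1). *Let $f_x$ be any classifier and $\mu$ any random selection scheme. Let $c_1,c_2$ be the top two classes of $g_x$ on $D_n$, with confidences $p_1>p_2$. Suppose that for each $D'_m\in\mathcal P_\rho(D_n)$ there are constants $\pi_1,\pi_2\ge0$ such that*
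$$\pi_1P(S)\le Q(S)\le\pi_2P(S)\quad\text{for all }S\subset\Omega \tag{1}$$
*and*
$$\pi_1p_1-\pi_1a\ \ge\ \pi_2p_2+b. \tag{2}$$
*Then $g_x(D'_m)=c_1$ for each such $D'_m$, that is, $q(c_1)\ge q(c)$ for every $c\ne c_1$. When (2) is strict, $c_1$ is the unique top class.*

The constants bound a ratio of probabilities. Chen et al. leave their nonnegativity implicit and use it in their proof. Proposition 1 below shows that a tie can occur when (2) is an equality, so the convention on ties is necessary.

### Certificates for 3 random selection schemes

Each scheme is described by one function $N(t)$ of the dataset size. The parameters $1\le n_s\le n$ and $0<\gamma<1$ are the same before and after the attack. Chen et al. take $\gamma=n_s/n$.

| Scheme | Selection | $N(t)$ |
|---|---|---|
| Bagging without replacement | a uniform subset of size $n_s$ | $\binom{t}{n_s}$ |
| Bagging with replacement | a uniform list of length $n_s$ | $t^{n_s}$ |
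| Binomial selection | each sample independently with probability $\gamma$ | $(1-\gamma)^{-t}$ |

A scheme is defined on datasets of size $t$ whenever $N(t)>0$.

**Corollary 1** (Certificate for one poisoned dataset). *Each of the 3 schemes satisfies (1) with $\pi_1=\pi_2=N(n)/N(m)$. With these constants, (2) is equivalent to*
$$N(n)(p_1-p_2)\ \ge\ N(n)+N(m)-2N(|\Omega|). \tag{3}$$

**Corollary 2** (Certificate for all attacks). *Let $0\le\rho\le n$ be an integer. For each of the 3 schemes, $g_x(D'_m)=c_1$ for all $D'_m\in\mathcal P^6_\rho(D_n)$ whenever*
$$p_1-p_2\ \ge\ \delta(\rho):=2\left(1-\frac{N(n-\rho)}{N(n)}\right). \tag{4}$$

**Proposition 1** (Tightness). *Suppose that $\mu$, $D_n$ and $D'_m$ satisfy (1) with $\pi_1=\pi_2\ge0$. Let $p$ be any probability vector on the classes, with largest entries $p_1=p(c_1)>p_2=p(c_2)$. There is a randomized classifier with confidences $p$ on $D_n$ such that, on $D'_m$, class $c_1$ is strictly beaten if (2) fails and is tied with $c_2$ if (2) is an equality.*

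Replacing $\rho$ samples by new ones gives $m=n$ and $|\Omega|=n-\rho$, and then (3) is exactly (4). Hence no certificate that is valid for all classifiers and uses only the confidences can improve on (4).

**Comparison with previous works.** Even in condensed form, the proof of Chen et al. splits four confidences along $\Omega$, for two classes on two datasets. It then makes six estimates involving the classifier: two ratio bounds and four worst-case substitutions. Our proof splits no confidence. It keeps the two ratio bounds and replaces the four substitutions by one triangle inequality. The set $\Omega$ is used only to set up the new weights, which do not depend on the classifier or on the class.

The three thresholds of Chen et al. are maxima over $m\in[n-\rho,n+\rho]$. In each, the term $m=n$ equals our $\delta(\rho)$, so Corollary 2 implies all three certificates. Their Corollary 1 prints the reciprocal of the ratio $N(n)/N(m)$. This does not affect the term $m=n$, so that certificate remains valid.

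**Prior knowledge about the poisoning model.** Weaker attackers are handled directly by (3). With insertions only, $|\Omega|=n$ and the threshold is $N(n+\rho)/N(n)-1$. With deletions only, $|\Omega|=m$ and the threshold is $1-N(n-\rho)/N(n)$. The other four poisoning models of Chen et al. all permit $\rho$ modifications, so they share the threshold $\delta(\rho)$.

## Conclusion

The robustness theorem for random selection follows from two facts about weighted votes. Ratio bounds that hold for every voter control the lead, and changing the weights moves the lead by at most their $\ell_1$ distance. For the 3 standard schemes, this yields one tight threshold, attained by an attacker who only modifies samples.

## Appendix

### Proof of Theorem 1

Fix $D'_m$. We have $\pi_1\le\pi_2$, since otherwise (1) forces $P(S)=Q(S)=0$ for all $S\subset\Omega$, so that $a=b=1$ and (2) fails. Define
$$R(S)=\begin{cases}Q(S),&S\subset\Omega,\\ \pi_1P(S),&S\not\subset\Omega.\end{cases}$$
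Then $\pi_1P\le R\le\pi_2P$ everywhere, and $\sum_S|Q-R|\le\pi_1a+b$. For any $c\ne c_1$ we have $|f^{c_1}-f^c|\le1$ and $p(c)\le p_2$, so
$$
\begin{aligned}
q(c_1)-q(c)=\sum_S Q\,(f^{c_1}-f^c)
&\ \ge\ \sum_S R\,(f^{c_1}-f^c)-\sum_S|Q-R|\\
&\ \ge\ \pi_1p_1-\pi_2p_2-(\pi_1a+b).
\end{aligned}
$$
The last expression is nonnegative by (2), and positive when (2) is strict. $\square$

### Proof of the certificates for 3 random selection schemes

**Corollary 1.** For the two bagging schemes, give weight $w(S)=1$ to each subset, respectively list, of size $n_s$. For binomial selection, give each subset weight $w(S)=(\gamma/(1-\gamma))^{|S|}$. In all cases the sub-datasets of $D$ have total weight $N(|D|)$, and $\mu(D)$ selects $S\subset D$ with probability $w(S)/N(|D|)$. Therefore
$$Q(S)=\frac{N(n)}{N(m)}P(S)\ \text{ for }S\subset\Omega,\qquad a=1-\frac{N(|\Omega|)}{N(n)},\qquad b=1-\frac{N(|\Omega|)}{N(m)}.$$
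Substituting into (2) and multiplying by $N(m)$ gives (3). $\square$

**Corollary 2.** Put $\theta=N(n-\rho)/N(n)$ and $M=\max(m,n)$. Since $p_1-p_2\le1$, condition (4) gives $\theta\ge1/2$. Each of $D_n$ and $D'_m$ has at most $\rho$ samples outside $\Omega$, so $|\Omega|\ge M-\rho$. The function $N$ is nondecreasing, and in particular $N(m)\ge N(n-\rho)>0$.

For the 3 schemes, the ratio $N(t-\rho)/N(t)$ equals, respectively,
$$\prod_{i=0}^{n_s-1}\Big(1-\frac{\rho}{t-i}\Big),\qquad \Big(1-\frac\rho t\Big)^{n_s},\qquad(1-\gamma)^\rho.$$
For $t\ge n$, every factor is nondecreasing in $t$, and is positive because $N(n-\rho)>0$. Hence $N(|\Omega|)\ge N(M-\rho)\ge\theta N(M)$. As $1-2\theta\le0$,
$$N(m)-2N(|\Omega|)\ \le\ (1-2\theta)N(M)\ \le\ (1-2\theta)N(n).$$
The right side of (3) is thus at most $N(n)\delta(\rho)$. So (4) implies (3), and Theorem 1 applies. $\square$

### Proof of Proposition 1

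Write $\pi=\pi_1=\pi_2$. Call $S$ *removed* if $S\subset D_n$ and $S\not\subset\Omega$. The removed sub-datasets have $P$-mass $a$ and $Q$-mass $0$. The sub-datasets $S\not\subset D_n$ have $P$-mass $0$ and $Q$-mass $b$, and we let the classifier output $c_2$ on all of them.

**Case $p_1>a$.** Output $c_1$ on every removed $S$. On $S\subset\Omega$, output $c_1$ with probability $(p_1-a)/(1-a)$ and each other class $c$ with probability $p(c)/(1-a)$. The confidences on $D_n$ are then $p$. The sub-datasets of $\Omega$ have $Q$-mass $\pi(1-a)$, so
$$q(c_1)=\pi(p_1-a),\qquad q(c_2)=\pi p_2+b.$$
These are the two sides of (2), which proves both claims.

**Case $p_1\le a$.** On a removed $S$, output $c_1$ with probability $p_1/a$. With the remaining probability, and always on $S\subset\Omega$, draw the label from $p$ conditioned on being different from $c_1$ (if $p_1=1$, output $c_2$ instead). The confidences on $D_n$ are again $p$. Now $q(c_1)=0$, so $c_1$ is strictly beaten. By Theorem 1, (2) must fail in this case, so the claim about equality is vacuous. $\square$
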